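\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tn}{\tilde n}
\newcommand{\md}{m^{\dagger}}
\newcommand{\dd}{d^{\dagger}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

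\title{A Short Proof of the Learning Rate for Kernel Instrumental Variable Regression with Observed Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, Chen, Meunier, Steinwart, Gretton and Li gave an upper $L^2$ learning rate for KIV-O, a kernel two-stage least squares estimator for instrumental variable regression with observed covariates. We give a short, self-contained proof of this rate, with the same estimator, the same powers of $n$ and $\log n$, and the same exponential tail. The main point is that the Stage II penalty $\lambda=1/n$ absorbs, at the cost of one logarithm, both the error in the learned features and the passage from the sample to the population. No interpolation spaces, entropy numbers or earlier learning-rate theorems are needed. We also show that the original ill-posedness assumption cannot hold as written. Our proof of the rate does not exploit this: it works under a weaker assumption, which we show can be satisfied.
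\end{abstract}

\section{Introduction}\label{sec:intro}

When an unobserved variable influences both a treatment $X$ and an outcome $Y$, regressing $Y$ on $X$ does not recover the causal effect. An instrument $Z$ can restore identification \citep{newey}, and observed covariates $O$ allow the effect to vary between individuals. The resulting model, called NPIV-O, is
\[
Y=f_*(X,O)+\epsilon,\qquad \E[\epsilon\mid Z,O]=0 .
\]
Thus $f_*$ solves $Tf_*=\E[Y\mid Z,O]$, where $Tf=\E[f(X,O)\mid Z,O]$. The operator $T$ smooths in the treatment variable and leaves functions of the covariates unchanged.

The main theorem of \citet[Theorem 4.1]{shen} bounds the $L^2$ error of KIV-O, a two-stage kernel estimator of $f_*$. Its proof fills Appendices C and D of that paper and passes through about thirty intermediate results. There are two reasons for the length. First, the estimator is compared with an oracle that knows $T$. This calls for sharp Stage I rates in two norms, operator perturbation bounds, and a separate bound on the norm of the oracle. Second, the oracle's empirical and population covariances are compared up to a constant factor at $\lambda=1/n$. This calls for an embedding theorem for interpolation spaces of an auxiliary function space that changes with $n$.

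Neither comparison is necessary. Our contributions are the following.

\begin{enumerate}
\item \emph{A direct proof}: We apply the normal equations once, to the estimator itself, and compare it with a Fourier truncation of $f_*$. The proof uses four classical facts, each stated where it is needed: the Fourier formula for the Gaussian kernel norm, the description of a tensor product of Sobolev spaces, Hoeffding's inequality in Hilbert space, and the Golden--Thompson inequality.
\item \emph{Fewer hypotheses}: Theorem~\ref{thm:main} needs no completeness assumption, no lower bounds on densities, and no relation between the smoothness of $f_*$ and that of the conditional density. It holds for all $n\ge3$ at every confidence level, and $n^2$ Stage I samples suffice. The theorem of Shen et al.\ is Corollary~\ref{cor:shen}. Remark~\ref{rem:misprint} deals with an apparent misprint in its statement.
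\item \emph{A satisfiable ill-posedness assumption}: The original assumption on low frequencies is incompatible with a compactly supported treatment that has a conditional density. We work throughout with a weaker assumption and give a model in which it holds.
\end{enumerate}

The minimax lower bound of Shen et al.\ is a separate result and is not treated here.

\subsection{Organization of the paper}
Section~\ref{sec:setup} defines the estimator and Section~\ref{sec:related} credits earlier work. Section~\ref{sec:theory} states the theorem and outlines the argument. Section~\ref{sec:vacuous} examines the original ill-posedness assumption. Appendix~\ref{app:T} compares the assumptions and contains the example. The complete proof of the theorem is in Appendix~\ref{app:proof}.

\section{Setup}\label{sec:setup}

The variables $X,Z,O$ take values in $\cX=[0,1]^{d_x}$, $\cZ=[0,1]^{d_z}$ and $\cO=[0,1]^{d_o}$, with $d_x\ge1$. Write $W=(Z,O)$ and $d=d_x+d_o$. Throughout, $W$ has a density, $(X,O)$ has a bounded density, and $X$ has a conditional density $p(x\mid w)$. Hence $(Tf)(z,o)=\int_\cX f(x,o)\,p(x\mid z,o)\,dx$.

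\textit{Notation:} We write $\|\cdot\|_P$ for the norm of $L^2(P_{XO})$ or $L^2(P_W)$, as the argument dictates, $\|\cdot\|_2$ for the norm of $L^2(\R^d)$, and $|\cdot|$ for the Euclidean norm or the order of a multi-index. Jensen's inequality and the density bound give
\begin{equation}\label{eq:basic}
\|Tf\|_P\le\|f\|_P\lesssim\|f\|_2 .
\end{equation}
The unitary Fourier transform is $\cF$, with variable $\omega=(\omega_x,\omega_o)$. The \emph{spectrum} of $f$ is the support of $\cF f$. Constants in $\lesssim$ may depend on the dimensions, the Stage I kernel and the constants in the hypotheses. They never depend on the sample sizes, the tuning parameters or the confidence parameter $\tau$.

\subsection{Algorithm}
Let $\cH_X$ and $\cH_O$ be the reproducing kernel Hilbert spaces (RKHSs) of the Gaussian kernels $e^{-|x-x'|^2/\gamma_x^2}$ and $e^{-|o-o'|^2/\gamma_o^2}$, with feature maps $\phi_X$ and $\phi_O$. Put $\cH=\cH_X\otimes\cH_O$ and $\phi(x,o)=\phi_X(x)\otimes\phi_O(o)$. All these features have norm one. We take the kernels on the whole Euclidean space, which does not change the estimator on $\cX\times\cO$. Set
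\[
M=\gamma_x^{-d_x}\gamma_o^{-d_o}.
\]
By \citet[Theorem 10.12]{wendland}, $\cH$ consists of the continuous $f\in L^2(\R^d)$ for which
\begin{equation}\label{eq:norm}
\|f\|_\cH^2=\pi^{-d/2}M\int_{\R^d}|\cF f(\omega)|^2\,e^{(\gamma_x^2|\omega_x|^2+\gamma_o^2|\omega_o|^2)/4}\,d\omega<\infty .
\end{equation}

Let $k$ be the product of two Mat\'ern kernels whose RKHSs are norm equivalent to the Sobolev spaces $H^{t_z}(\cZ)$ and $H^{t_o}(\cO)$, where $t_z>d_z/2$ and $t_o>d_o/2$. Let $\cK$ be its RKHS and $\kappa^2=\sup_wk(w,w)$. The space $\cG=\cK\otimes\cH_X$ consists of the $\cH_X$-valued functions whose coordinates in an orthonormal basis lie in $\cK$ and have square-summable norms. In particular $\|F(w)\|\le\kappa\|F\|_\cG$.

The data are two independent i.i.d.\ samples, $\cD_1=(\tilde w_j,\tilde x_j)_{j\le\tn}$ and $\cD_2=(w_i,y_i)_{i\le n}$, where $w_i=(z_i,o_i)$.

\textit{Stage I.} The conditional mean embedding $F_*(w)=\E[\phi_X(X)\mid W=w]$ satisfies $\|F_*(w)\|\le1$ and
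\begin{equation}\label{eq:feature}
(Tf)(z,o)=\langle f,\,F_*(z,o)\otimes\phi_O(o)\rangle_\cH\qquad(f\in\cH).
\end{equation}
It is estimated by
\begin{equation}\label{eq:stage1}
\hat F=\argmin_{F\in\cG}\ \frac1\tn\sum_{j=1}^{\tn}\|\phi_X(\tilde x_j)-F(\tilde w_j)\|^2+\xi\|F\|_\cG^2 .
\end{equation}

\textit{Stage II.} The KIV-O estimator is
\[
\hat f=\argmin_{f\in\cH}\ \frac1n\sum_{i=1}^n\big(y_i-\langle f,\hat F(w_i)\otimes\phi_O(o_i)\rangle_\cH\big)^2+\lambda\|f\|_\cH^2 .
\]

\subsection{Smoothness of the two regression targets}

\begin{ass}[Mixed smoothness]\label{ass:density}
There are integers $m_z\ge t_z$ and $m_o\ge t_o$ such that the derivatives $\partial_z^\alpha\partial_o^\beta p(x\mid z,o)$ with $|\alpha|\le m_z$ and $|\beta|\le m_o$ are continuous in the interior of $\cZ\times\cO$ and bounded uniformly in $(x,z,o)$.
\end{ass}

We use the version of $p(x\mid\cdot)$ that is continuous up to the boundary. Next, fix $s_x,s_o>0$, and let $s_j$ equal $s_x$ for treatment coordinates and $s_o$ for covariate coordinates. Put $r=\lfloor s_x\vee s_o\rfloor+1$ and $\Delta_vf=f(\cdot+v)-f$.

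\begin{ass}[Anisotropic Besov smoothness]\label{ass:besov}
The function $f_*:\R^d\to\R$ is bounded and lies in the unit ball of $B^{s_x,s_o}_{2,\infty}(\R^d)$, that is,
\[
\|f_*\|_2+\sup_{0<t\le1}\ t^{-1}\sup\big\{\|\Delta_v^rf_*\|_2:\ |v_j|\le t^{1/s_j}\text{ for all }j\big\}\le1 .
\]
\end{ass}

\section{Related work}\label{sec:related}

Kernel instrumental variable regression is due to \citet{singh}, and \citet{meunier} proved rates for it in the $L^2$ norm. The closest work is \citet{shen}, which contains the only earlier proof of the present rate that we know of. From it we take the lengthscales, the Fourier measures of smoothing, and the idea of an approximant that keeps the low frequencies of $f_*$. Three short arguments below are also theirs, and are reproved here: the bound on $\|F_*\|_\cG$ (their Proposition D.5), the removal of $T$ by a cut at frequency $\sqrt{\log n}/\gamma_x$ (their Lemma D.9), and the inequality $\eta_0\ge\eta_1$ (their Lemma A.1).

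Shen et al.\ follow Meunier et al.\ in treating Stage I as a perturbation of a covariance operator, and they require a Stage I error of order $\lambda$ in $L^2$. The same requirement appears in the recent extension to Hilbert-valued outcomes by \citet[Eq.~(8)]{baquet}. We perturb the design operator instead, so an error of order $\sqrt\lambda$ is enough. As a result we need only $F_*\in\cG$. This also avoids source conditions of higher order, which on a bounded domain generally involve boundary conditions as well as smoothness \citep{karvonen}.

\subsection{Kernel ridge regression}
The original proof imports the error bound of \citet{fischer}, the vector-valued rates of \citet{li}, the entropy bounds of \citet{hang}, and the oracle inequality of \citet[Theorem 7.23]{svm}. We use none of these.

Combining a fixed-design bound with a covariance comparison is standard; see \citet{hkz14}. That bounded features suffice at $\lambda\asymp1/n$ is visible in \citet{mourtada}, whose bound is in expectation and for a well-specified model. Our concentration lemmas are known in substance. Lemma~\ref{lem:cov} combines the method of \citet{aw} with the function $e^t-1-t$ used by \citet{hkz11}, and Lemma~\ref{lem:scalar}(b) follows \citet{hkz12}. Taylor expansion on small cells, as in Lemma~\ref{lem:taylor}, is a familiar way to measure a Gaussian RKHS \citep{vdv}.

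\section{Theory}\label{sec:theory}

\subsection{Partial smoothing effect of $T$}
Let $\mathrm{LF}(\gamma)$ be the set of $f$ such that, for every $o\in\cO$, the slice $f(\cdot,o)$ lies in $L^2(\R^{d_x})$ and has spectrum in $\{|\omega_x|\le1/\gamma\}$. Define $\mathrm{HF}(\gamma)$ likewise with $\{|\omega_x|\ge1/\gamma\}$. Assumptions 4.2 and 4.3 of \citet{shen} ask for $c_0,c_1>0$ and $\eta_0,\eta_1\ge0$ such that, for all $\gamma\in(0,1)$,
\begin{align}
\|Tf\|_P&\ge c_0\gamma^{d_x\eta_0}\|f\|_P&&\text{for }f\in\mathrm{LF}(\gamma)\cap L^\infty(P_{XO}),\label{eq:LF0}\\
\|Tf\|_P&\le c_1\gamma^{d_x\eta_1}\|f\|_P&&\text{for }f\in\mathrm{HF}(\gamma)\cap L^\infty(P_{XO}).\label{eq:HF0}
\end{align}
We allow a remainder in the first inequality and a larger norm in the second.

\begin{ass}[Relaxed Fourier measures of smoothing]\label{ass:T}
There are $c>0$ and $\eta_0\ge\eta_1\ge0$ such that, for all $\gamma\in(0,1)$ and $f\in L^2(\R^d)$,
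\begin{align}
\|f\|_P&\le c\,\gamma^{-d_x\eta_0}\|Tf\|_P+c\,\gamma^{s_x}\|f\|_2&&\text{if $f$ has spectrum in }\{|\omega_x|\le1/\gamma\},\label{eq:LF}\\
\|Tf\|_P&\le c\,\gamma^{d_x\eta_1}\|f\|_2&&\text{if $f$ has spectrum in }\{|\omega_x|\ge1/\gamma\}.\label{eq:HF}
\end{align}
\end{ass}

Lemma~\ref{lem:weaker} checks that \eqref{eq:LF0} and \eqref{eq:HF0} imply Assumption~\ref{ass:T} with the same exponents.

\subsection{Upper bound for KIV-O}

\begin{ass}[Noise]\label{ass:noise}
For some $\sigma>0$, the residual $\upsilon=Y-(Tf_*)(W)$ satisfies $\E[e^{t\upsilon}\mid W]\le e^{\sigma^2t^2/2}$ for all $t\in\R$.
\end{ass}

Since $\E[\upsilon\mid W]=0$, this is equivalent to a uniform bound on the conditional subgaussian norm. The Stage II tuning is that of Shen et al.:
\begin{equation}\label{eq:tuning}
a=\frac{s_x}{d_x}+\eta_1,\qquad D=1+2a+\frac{d_o}{s_o}a,\qquad
\gamma_x=n^{-\frac1{d_xD}},\qquad\gamma_o=n^{-\frac a{s_oD}},\qquad\lambda=\frac1n .
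\end{equation}

\begin{thm}[Upper learning rate]\label{thm:main}
Let Assumptions~\ref{ass:density}, \ref{ass:besov}, \ref{ass:T} and \ref{ass:noise} hold. Use the tuning \eqref{eq:tuning} and any $\tn,\xi$ with
\begin{equation}\label{eq:xi}
n/\tn\lesssim\xi\lesssim1/n .
\end{equation}
Then for all $n\ge3$ and $\tau\ge1$, with probability at least $1-7e^{-\tau}$,
\begin{equation}\label{eq:rate}
\|\hat f-f_*\|_{L^2(P_{XO})}\lesssim\tau\,
n^{-\frac{\frac{s_x}{d_x}+\eta_1-\eta_0}{1+2(\frac{s_x}{d_x}+\eta_1)+\frac{d_o}{s_o}(\frac{s_x}{d_x}+\eta_1)}}\,
(\log n)^{\frac{d_x+d_o+1+d_x\eta_0}2}.
\end{equation}
\end{thm}

\begin{cor}[Theorem 4.1 of Shen et al.]\label{cor:shen}
Let Assumptions~\ref{ass:density}, \ref{ass:besov} and \ref{ass:noise} and conditions \eqref{eq:LF0}, \eqref{eq:HF0} hold, with $t_z<m_z\le2t_z$ and $t_o<m_o\le2t_o$. Fix $\zeta>0$ and put
\[
\md=\frac{m_z}{t_z}\wedge\frac{m_o}{t_o},\qquad\dd=\frac{d_z}{t_z}\vee\frac{d_o}{t_o},\qquad q=\md+\frac{\dd}2+\zeta .
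\]
Use the tuning \eqref{eq:tuning}, $\xi=\tn^{-1/q}$ and $\tn\gtrsim n^{q/(\md-1)}\vee n^{2q/\md}$. Then the conclusion of Theorem~\ref{thm:main} holds.
\end{cor}

\begin{proof}
Assumption~\ref{ass:T} holds by Lemma~\ref{lem:weaker}. We have $\xi\le1$ and $1<\md\le2$. Hence both $\xi$ and $1/(\tn\xi)=\xi^{q-1}$ are at most $\xi^{\md-1}=\tn^{-(\md-1)/q}\lesssim1/n$. This is \eqref{eq:xi}.
\end{proof}

The original statement has probability $1-40e^{-\tau}$ and requires $n$ to be large. Its other hypotheses are not needed.

\begin{rem}[The exponent of $\xi$]\label{rem:misprint}
Corollary~\ref{cor:shen} uses the value of $\xi$ with which Shen et al.\ prove their theorem (their Proposition D.4). Their statement prints $q'=\md+\dd+\zeta$ in place of $q$ in the definition of $\xi$, which we take to be a misprint. With $\xi=\tn^{-1/q'}$ the left inequality of \eqref{eq:xi} persists, and the right one holds if $\tn\gtrsim n^{q'}$. This is automatic when $\md\le\sqrt3$, because $\dd<2$ then gives $q/q'>(\md+1)/(\md+2)\ge\md-1$. For the remaining parameters, Theorem~\ref{thm:main} does not cover the printed value of $\xi$. The printed statement is still true there, but our only proof of this is that its hypotheses are contradictory (Section~\ref{sec:vacuous}).
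\end{rem}

\subsubsection{Proof sketch}
Let $f_0$ be $f_*$ with all frequencies outside $\{|\omega_x|\le1/\gamma_x,\ |\omega_o|\le1/\gamma_o\}$ deleted. Put $h=\hat f-f_0$ and $L=\tau+\log n$. Let $A,\hat A:\cH\to\R^n$ be the Stage II design operators built from $F_*$ and $\hat F$.

\textit{Step 1.} The total squared Stage I error at the $n$ Stage II points is $O(L)$. Hence $\|\hat A-A\|^2\lesssim L$.

\textit{Step 2.} The Gaussian features lie close to a subspace of dimension $O(M\log^dn)$. The normal equations then give $|\hat Ah|^2+\|h\|_\cH^2\lesssim\tau M\log^dn$. A covariance bound valid for any bounded features, followed by Step 1, gives
\[
n\|Th\|_P^2\lesssim|Ah|^2+L\|h\|_\cH^2\lesssim L\big(|\hat Ah|^2+\|h\|_\cH^2\big).
\]
This line replaces both the oracle estimator and the embedding theorem.

\textit{Step 3.} The part of $h$ above frequency $2\sqrt{\log n}/\gamma_x$ has norm $O(n^{-1/2}\|h\|_\cH)$, which Step 2 also controls. On the rest, \eqref{eq:LF} removes $T$.

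\section{On the original ill-posedness assumption}\label{sec:vacuous}

Condition \eqref{eq:LF0} restricts the spectrum of $f$ on all of $\R^{d_x}$, but measures $f$ only on a cube. On a cube, band-limited functions can approximate anything.

\begin{prop}\label{prop:vacuous}
In the setting of Section~\ref{sec:setup}, condition \eqref{eq:LF0} fails for every $\gamma\in(0,1)$, $c_0>0$ and $\eta_0\ge0$.
\end{prop}

\begin{proof}
Let $\mathcal B$ be the space of functions in $L^2(\R^{d_x})$ with spectrum in $\{|\omega_x|\le1/\gamma\}$. Viewed as functions of $(x,o)$, they are bounded and belong to $\mathrm{LF}(\gamma)$. If $u\in L^2(\cX)$, extended by zero, is orthogonal to $\mathcal B$, then the analytic function $\cF u$ vanishes on a ball, so $u=0$. Thus $\mathcal B$ is dense in $L^2(\cX)$. As $X$ has a bounded density, \eqref{eq:LF0} would extend to all of $L^2(\cX)$. Now take $g_j(x)=\cos(jx_1)$. By the Riemann--Lebesgue lemma, $\|g_j\|_P^2\to1/2$ and $Tg_j\to0$ pointwise. Since $|Tg_j|\le1$, also $\|Tg_j\|_P\to0$, a contradiction.
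\end{proof}

Read literally, the original theorem therefore holds for every $\xi$ and says nothing about the estimator. This is why we prove Theorem~\ref{thm:main} under Assumption~\ref{ass:T}, whose remainder term charges $f$ for being large outside the cube. Proposition~\ref{prop:vacuous} is not used in proving Theorem~\ref{thm:main}, Corollary~\ref{cor:shen} or Lemma~\ref{lem:weaker}. Appendix~\ref{app:T} gives an ill-posed model that satisfies all the hypotheses of Theorem~\ref{thm:main} and for which \eqref{eq:rate} tends to zero polynomially.

\section{Conclusion}
The KIV-O rate follows from a Fourier truncation, the normal equations, and concentration bounds that need only bounded features and subgaussian noise. The same argument applies under a satisfiable form of the ill-posedness assumption. Our example has $\eta_0>\eta_1$, and we make no claim that the rate is optimal for it.

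\appendix

\section{The assumptions on $T$ and an example}\label{app:T}

\begin{lem}\label{lem:weaker}
Conditions \eqref{eq:LF0} and \eqref{eq:HF0} imply Assumption~\ref{ass:T} with the same $\eta_0$ and $\eta_1$.
\end{lem}

\begin{proof}
Suppose first that $f\in L^2(\R^d)$ has compact spectrum. By Fourier inversion, $f$ is bounded, and each slice $f(\cdot,o)$ lies in $L^2(\R^{d_x})$ with spectrum in the $\omega_x$-projection of the spectrum of $f$. So \eqref{eq:LF} and \eqref{eq:HF} follow from \eqref{eq:LF0}, \eqref{eq:HF0} and \eqref{eq:basic}. For general $f$, restrict $\cF f$ to large balls and pass to the limit using \eqref{eq:basic}.

Now take $f\ne0$ with compact spectrum in $\{1/\gamma\le|\omega_x|\le2/\gamma\}$. It is analytic, hence nonzero almost everywhere, so $\|f\|_P>0$. Therefore $c_0(\gamma/2)^{d_x\eta_0}\le c_1\gamma^{d_x\eta_1}$. Letting $\gamma\to0$ gives $\eta_0\ge\eta_1$.
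\end{proof}

\paragraph{Example.} Like \citet[Appendix A]{shen}, we use convolution on the circle. Let $d_x=d_z=1$, let $W$ be uniform, fix an integer $\ell\ge t_z+2$, and set
\[
p(x\mid z,o)=1+\frac14\sum_{j\in\mathbb Z\setminus\{0\}}|j|^{-\ell}e^{2\pi ij(x-z)},\qquad x\in[0,1].
\]
This is a positive density, $(X,O)$ is uniform, and Assumption~\ref{ass:density} holds with $m_z=\ell-2$. We claim that Assumption~\ref{ass:T} holds with $\eta_1=1/2$ and any $\eta_0>\ell$.

Extended by zero, $p(\cdot\mid w)$ has bounded variation uniformly in $w$, so its Fourier transform is $O(1/|\omega_x|)$. Plancherel's theorem and the Cauchy--Schwarz inequality give \eqref{eq:HF} with $\eta_1=1/2$.

For \eqref{eq:LF}, fix $o$ and let $g_j$ be the Fourier coefficients of $g=f(\cdot,o)$ on $[0,1]$. The operator $T$ keeps $g_0$ and multiplies each other $g_j$ by $|j|^{-\ell}/4$. Hence
\[
u(x)=g_0\frac{x^\ell}{\ell!}+\sum_{j\ne0}(2\pi ij)^{-\ell}g_je^{2\pi ijx}
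\]
satisfies $u^{(\ell)}=g$ and $\|u\|\lesssim\|Tf(\cdot,o)\|$, with norms in $L^2(0,1)$. For each integer $N\ge1$ and all $\theta\in(0,1]$, the inequality for intermediate derivatives \citep[Theorem 5.2]{adams} states that
\[
\|u^{(\ell)}\|\le C_{\ell,N}\big(\theta^{-\ell}\|u\|+\theta^N\|u^{(\ell+N)}\|\big).
\]
Square this, integrate over $o$, and use $\|\partial_x^Nf\|_2\le\gamma^{-N}\|f\|_2$. Taking $\theta=\gamma^{\eta_0/\ell}$ and $N\ge s_x/(\eta_0/\ell-1)$ gives \eqref{eq:LF}.

Finally, take any $f_*$ as in Assumption~\ref{ass:besov} and put $\epsilon=X-\E[X\mid W]$. The residual $\upsilon$ is bounded, so Assumption~\ref{ass:noise} holds. The bound \eqref{eq:rate} decays polynomially whenever $s_x+1/2>\eta_0$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The hypotheses of the theorem are in force throughout. Put $L=\tau+\log n\le2\tau\log n$ and $\delta=n^{-a/D}$. The tuning \eqref{eq:tuning} gives $M\ge1$ and
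\begin{equation}\label{eq:balance}
\delta=\gamma_x^{s_x+d_x\eta_1}=\gamma_o^{s_o}=\sqrt{M/n}.
\end{equation}
Define $f_0$ and a norm on $\cH$ by
\[
\cF f_0=\cF f_*\cdot\mathbf 1\{|\omega_x|\le1/\gamma_x,\ |\omega_o|\le1/\gamma_o\},\qquad
\|g\|_\lambda^2=\|Tg\|_P^2+\tfrac1n\|g\|_\cH^2 .
\]
Propositions~\ref{prop:approx}, \ref{prop:stage2} and \ref{prop:invert} below give, with probability at least $1-7e^{-\tau}$,
\[
\|\hat f-f_*\|_P\le\|\hat f-f_0\|_P+\|f_0-f_*\|_P
\lesssim\Big(\frac{\sqrt{\log n}}{\gamma_x}\Big)^{d_x\eta_0}\tau\,\delta\,(\log n)^{\frac{d+1}2}+\gamma_x^{-d_x\eta_1}\delta .
\]
The first term dominates because $\eta_0\ge\eta_1$. Since $\gamma_x^{-d_x\eta_0}\delta=n^{-(a-\eta_0)/D}$, this is \eqref{eq:rate}. \qed

\subsection{Stage I error}

\begin{prop}\label{prop:stage1}
With probability at least $1-4e^{-\tau}$,
\[
\cE:=\sum_{i=1}^n\|\hat F(w_i)-F_*(w_i)\|^2\lesssim L .
\]
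\end{prop}

\begin{proof}
The space $H^{m_z}(\cZ)\otimes H^{m_o}(\cO)$ consists of the functions whose derivatives $\partial_z^\alpha\partial_o^\beta$, for $|\alpha|\le m_z$ and $|\beta|\le m_o$, are square integrable, with the corresponding norm \citep[Section 12.7]{aubin}. It embeds continuously in $\cK$. So Assumption~\ref{ass:density} gives $\sup_x\|p(x\mid\cdot)\|_\cK\lesssim1$, and
\[
F_*=\int_\cX p(x\mid\cdot)\otimes\phi_X(x)\,dx\in\cG,\qquad\|F_*\|_\cG\lesssim1 .
\]

Let $S:\cK\to\R^{\tn}$ be evaluation at the points $\tilde w_j$. Solving \eqref{eq:stage1} in each coordinate gives
\[
\hat F(w)=\sum_j\beta_j(w)\phi_X(\tilde x_j),\qquad\beta(w)=S(S^*S+\tn\xi)^{-1}k(w,\cdot).
\]
Since $s^2/(s^2+t)^2\le1/(4t)$ for $t>0$, we have $|\beta(w)|^2\le\kappa^2/(4\tn\xi)\lesssim1/n$ by \eqref{eq:xi}. Let $\bar F(w)=\sum_j\beta_j(w)F_*(\tilde w_j)$ be the fit to noiseless responses. We bound $\hat F-\bar F$ and $B=\bar F-F_*$ in turn.

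\emph{Noise.} Hoeffding's inequality in Hilbert space \citep[Theorem 3.5]{pinelis} says that independent centred vectors with $\|v_j\|\le b_j$ satisfy $\|\sum_jv_j\|^2\le2t\sum_jb_j^2$ with probability at least $1-2e^{-t}$. Given all $\tilde w_j$ and $w_i$, the vectors $\phi_X(\tilde x_j)-F_*(\tilde w_j)$ are independent, centred, and of norm at most $2$. Take $t=L$ and a union bound over $i$. With probability at least $1-2e^{-\tau}$,
\[
\sum_i\|\hat F(w_i)-\bar F(w_i)\|^2\le8L\sum_i|\beta(w_i)|^2\lesssim L .
\]

\emph{Bias.} Comparing the noiseless objective at its minimizer $\bar F$ and at $F_*$ gives
\[
\frac1\tn\sum_j\|B(\tilde w_j)\|^2+\xi\|\bar F\|_\cG^2\le\xi\|F_*\|_\cG^2 .
\]
In particular $\|B\|_\cG\lesssim1$, and so $\sup_w\|B(w)\|\lesssim1$. Use Lemma~\ref{lem:cov} with the features $k(\tilde w_j,\cdot)$, apply its conclusion to each coordinate of $B$, and sum. With probability at least $1-e^{-\tau}$,
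\[
\int\|B\|^2\,dP_W\lesssim\xi+\frac{\tau+\log\tn}{\tn}\lesssim\frac\tau n,
\]
because \eqref{eq:xi} forces $\tn\gtrsim n^2$. Since $B$ depends only on $\cD_1$, Lemma~\ref{lem:scalar}(a) now gives $\sum_i\|B(w_i)\|^2\lesssim\tau$ outside a further event of probability at most $e^{-\tau}$.
\end{proof}

\subsection{Approximation error in Stage II}

\begin{prop}\label{prop:approx}
We have $\|f_0\|_\cH^2\lesssim M$, $\ \|T(f_*-f_0)\|_P\lesssim\delta$, and $\|f_*-f_0\|_P\lesssim\gamma_x^{-d_x\eta_1}\delta$.
\end{prop}

\begin{proof}
The weight in \eqref{eq:norm} is at most $e^{1/2}$ on the spectrum of $f_0$, which proves the first bound.

Let $0<t\le\gamma\le1$. Apply Assumption~\ref{ass:besov} to a step of length $t$ in coordinate $j$. By Plancherel's theorem,
\[
\int|2\sin(t\omega_j/2)|^{2r}\,|\cF f_*(\omega)|^2\,d\omega\le\gamma^{2s_j}.
\]
Average over $t\in(0,\gamma)$. The average of the sine factor is a continuous positive function of $\gamma|\omega_j|>0$ with a positive limit at infinity. It is therefore bounded below where $\gamma|\omega_j|\ge d^{-1/2}$, and
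\[
\int_{\gamma|\omega_j|\ge d^{-1/2}}|\cF f_*|^2\lesssim\gamma^{2s_j}.
\]
Write $f_*-f_0=g_x+g_o$, where $g_x$ carries the frequencies with $|\omega_x|>1/\gamma_x$. Then $g_o$ has spectrum in $\{|\omega_o|\ge1/\gamma_o\}$. Summing the last display over the coordinates of each block gives $\|g_x\|_2\lesssim\gamma_x^{s_x}=\gamma_x^{-d_x\eta_1}\delta$ and $\|g_o\|_2\lesssim\gamma_o^{s_o}=\delta$. The third bound follows from \eqref{eq:basic}. The second follows from \eqref{eq:HF} for $g_x$ and \eqref{eq:basic} for $g_o$.
\end{proof}

\subsection{Estimation error in Stage II}

\begin{prop}\label{prop:stage2}
With probability at least $1-7e^{-\tau}$, we have $\|\hat f-f_0\|_\lambda\lesssim\tau\,\delta\,(\log n)^{(d+1)/2}$.
\end{prop}

\begin{proof}
We use the event of Proposition~\ref{prop:stage1} and three further events, one each from Lemma~\ref{lem:scalar}(a), Lemma~\ref{lem:scalar}(b) and Lemma~\ref{lem:cov}. Their intersection has probability at least $1-7e^{-\tau}$.

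Put $\psi_i=F_*(w_i)\otimes\phi_O(o_i)$ and $\hat\psi_i=\hat F(w_i)\otimes\phi_O(o_i)$. Define $A,\hat A:\cH\to\R^n$ by $(Ag)_i=\langle g,\psi_i\rangle=(Tg)(w_i)$ and $(\hat Ag)_i=\langle g,\hat\psi_i\rangle$. Then
\begin{equation}\label{eq:perturb}
\|\hat A-A\|^2\le\sum_i\|\hat\psi_i-\psi_i\|^2=\cE\lesssim L .
\end{equation}
Write the response vector as $y=\hat Af_0+b+\upsilon$, where $\upsilon$ now denotes the vector of residuals and $b_i=(Tf_*)(w_i)-(\hat Af_0)_i$. Let $G=\hat A^*\hat A+I$ and $h=\hat f-f_0$. As $n\lambda=1$, the normal equations read $G\hat f=\hat A^*y$, that is,
\[
Gh=\hat A^*b+\hat A^*\upsilon-f_0 .
\]
Apply $G^{-1/2}$ to both sides. Since $G^{-1/2}$ and $G^{-1/2}\hat A^*$ are contractions,
\begin{equation}\label{eq:normal}
|\hat Ah|^2+\|h\|_\cH^2=\|G^{1/2}h\|_\cH^2\le3\big(\|f_0\|_\cH^2+|b|^2+\upsilon^\top Q\upsilon\big),
\end{equation}
where $Q=\hat AG^{-1}\hat A^*$ satisfies $0\preceq Q\preceq I$.

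\emph{Bias.} Consider the i.i.d.\ variables $U_i=\big(T(f_*-f_0)(w_i)\big)^2$. By Proposition~\ref{prop:approx} and \eqref{eq:balance}, they satisfy $U_i\le(\|f_*\|_\infty+\|f_0\|_\cH)^2\lesssim M$ and $n\E U_i\lesssim M$. Lemma~\ref{lem:scalar}(a) gives $\sum_iU_i\lesssim\tau M$. Hence
\[
|b|^2\le2\sum_iU_i+2\cE\|f_0\|_\cH^2\lesssim LM .
\]

\emph{Noise.} Let $V$ be the subspace of Lemma~\ref{lem:taylor}. Each $\psi_i$ is an average of features $\phi(x,o_i)$, so $\dist(\psi_i,V)^2\lesssim1/n$ by convexity. The operator $G^{-1}\hat A^*\hat A$ has the same trace as $Q$, and is dominated both by $I$ and by $\hat A^*\hat A$. Using the first bound on $V$ and the second on $V^\perp$, and then \eqref{eq:perturb}, we get
\[
\tr Q\le\dim V+\sum_i\dist(\hat\psi_i,V)^2\lesssim M\log^dn+L .
\]
Lemma~\ref{lem:scalar}(b), applied conditionally on $\cD_1$ and $w_1,\dots,w_n$, gives $\upsilon^\top Q\upsilon\lesssim M\log^dn+L$. So the right side of \eqref{eq:normal} is $\lesssim M(L+\log^dn)\lesssim\tau M\log^dn$.

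\emph{From the sample to the population.} Apply Lemma~\ref{lem:cov} to the features $\psi_i$, which have norm at most one. By \eqref{eq:feature} and \eqref{eq:perturb},
\begin{align*}
n\|h\|_\lambda^2&\le2|Ah|^2+(4L+1)\|h\|_\cH^2\\
&\le4|\hat Ah|^2+(4\cE+4L+1)\|h\|_\cH^2\ \lesssim\ L\,\tau M\log^dn .
\end{align*}
It remains to use $L\le2\tau\log n$ and $M=n\delta^2$.
\end{proof}

\subsection{From the projected error to the $L^2$ error}

\begin{prop}\label{prop:invert}
Every $g\in\cH$ satisfies $\|g\|_P\lesssim(\sqrt{\log n}/\gamma_x)^{d_x\eta_0}\,\|g\|_\lambda$.
\end{prop}

\begin{proof}
Put $\gamma=\gamma_x/(2\sqrt{\log n})$ and write $g=g_1+g_2$, where $g_1$ carries the frequencies with $|\omega_x|\le1/\gamma$. The weight in \eqref{eq:norm} is at least $1$ everywhere, and at least $n$ on the spectrum of $g_2$. Hence $\|g_1\|_2\lesssim M^{-1/2}\|g\|_\cH$ and $\|g_2\|_2\lesssim n^{-1/2}\|g\|_\cH$. By \eqref{eq:basic}, $\|g_2\|_P$ and $\|Tg_1\|_P\le\|Tg\|_P+\|g_2\|_P$ are both $\lesssim\|g\|_\lambda$. By \eqref{eq:balance},
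\[
\gamma^{s_x}\|g_1\|_2\lesssim\gamma_x^{s_x}M^{-1/2}\|g\|_\cH=\gamma_x^{-d_x\eta_1}n^{-1/2}\|g\|_\cH\le\gamma^{-d_x\eta_0}\|g\|_\lambda .
\]
Now \eqref{eq:LF} gives $\|g_1\|_P\lesssim\gamma^{-d_x\eta_0}\|g\|_\lambda$, and the claim follows.
\end{proof}

\subsection{Auxiliary lemmas}

\begin{lem}[Gaussian features are nearly finite-dimensional]\label{lem:taylor}
There is a subspace $V\subset\cH$ with $\dim V\lesssim M\log^dn$ such that $\dist(\phi(u),V)^2\le e^{2d}/n$ for all $u\in[0,1]^d$.
\end{lem}

\begin{proof}
Divide each coordinate by its lengthscale. The kernel becomes $e^{-|u-v|^2}$, and the domain is covered by at most $2^dM$ unit cubes. It suffices to find a subspace of dimension $O(\log^dn)$ for each cube and add these subspaces. By translation invariance we may take the cube $[0,1]^d$.

Expanding $e^{2u\cdot v}$ gives $e^{-|u-v|^2}=\sum_\alpha e_\alpha(u)e_\alpha(v)$, where $e_\alpha(u)=(2^{|\alpha|}/\alpha!)^{1/2}u^\alpha e^{-|u|^2}$ for multi-indices $\alpha$. So $\phi(u)\mapsto(e_\alpha(u))_\alpha$ extends to a linear isometry $\iota:\cH\to\ell^2$. Let $J=\lceil\log_2n\rceil$, and take the image under $\iota^*$ of the sequences supported on $\{|\alpha|<J\}$. It has dimension at most $J^d$, and its squared distance from $\phi(u)=\iota^*\iota\,\phi(u)$ is at most
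\[
\sum_{|\alpha|\ge J}e_\alpha(u)^2=e^{-2|u|^2}\sum_{j\ge J}\frac{(2|u|^2)^j}{j!}\le e^{-2|u|^2}\,2^{-J}e^{4|u|^2}\le\frac{e^{2d}}n .\qedhere
\]
\end{proof}

\begin{lem}[One-sided covariance bound]\label{lem:cov}
Let $\psi,\psi_1,\dots,\psi_N$ be i.i.d.\ vectors in a separable Hilbert space with $\|\psi\|\le\rho$, and let $\tau\ge1$. With probability at least $1-e^{-\tau}$, every vector $g$ satisfies
\[
N\,\E_\psi\langle g,\psi\rangle^2\le2\sum_{i=1}^N\langle g,\psi_i\rangle^2+4\rho^2(\tau+\log N)\|g\|^2 .
\]
\end{lem}

\begin{proof}
By scaling, assume $\rho=1$. We may also assume that the dimension is finite. Indeed, the events that the inequality holds on the span of the first $m$ basis vectors decrease in $m$, and on their intersection it holds everywhere by continuity.

Put $\Sigma=\E\psi\psi^\top$, $R_i=\frac14\Sigma-\frac12\psi_i\psi_i^\top$ and $R=\sum_iR_i$. Then $\|R_i\|\le1$, $\E R_i=-\frac14\Sigma$, and
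\[
\E R_i^2=\tfrac14\E\big[\|\psi\|^2\psi\psi^\top\big]-\tfrac3{16}\Sigma^2\preceq\tfrac14\Sigma .
\]
Since $e^t\le1+t+t^2$ on $[-1,1]$, it follows that $\E e^{R_i}\preceq I$. The Golden--Thompson inequality states that $\tr e^{C+C'}\le\tr(e^Ce^{C'})$ for symmetric matrices \citep[Section IX.3]{bhatia}. Applying it to one independent summand at a time gives $\E\tr e^R\le\tr I$. Therefore
\[
\E\tr(e^R-I-R)\le-\tr\E R=\tfrac N4\tr\Sigma\le\tfrac N4 .
\]
The function $e^t-1-t$ is nonnegative, and is at least $e^t/4$ for $t\ge1$. By Markov's inequality, the largest eigenvalue of $R$ exceeds $t\ge1$ with probability at most $Ne^{-t}$. Take $t=\tau+\log N$. The claim is $4R\preceq4tI$.
\end{proof}

\begin{lem}[Two scalar tail bounds]\label{lem:scalar}
Each of the following inequalities holds with probability at least $1-e^{-\tau}$.
\begin{enumerate}
\item[(a)] If $U_1,\dots,U_n$ are i.i.d.\ with values in $[0,K]$, then $\sum_iU_i\le2n\E U_1+K\tau$.
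\item[(b)] If $\upsilon_1,\dots,\upsilon_n$ are independent with $\E e^{t\upsilon_i}\le e^{\sigma^2t^2/2}$ for all $t$, and $0\preceq Q\preceq I$ is a fixed matrix, then $\upsilon^\top Q\upsilon\le2\sigma^2\tr Q+4\sigma^2\tau$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), the bound $e^t\le1+2t$ on $[0,1]$ gives $\E\exp(\sum_iU_i/K)\le\exp(2n\E U_1/K)$. For (b), let $g$ be an independent standard Gaussian vector in $\R^n$. Then
\[
\E\exp\frac{\upsilon^\top Q\upsilon}{4\sigma^2}=\E\exp\frac{\upsilon^\top Q^{1/2}g}{\sqrt2\,\sigma}\le\E\exp\frac{g^\top Qg}4=\det(I-Q/2)^{-1/2}\le\exp\frac{\tr Q}2 ,
\]
where the last step uses $-\log(1-t)\le2t$ on $[0,1/2]$. Markov's inequality finishes both parts.
\end{proof}

\end{document}
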